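# Dijkstra or hard: speedrunning with finite-state mechanics and one-way corridors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A speedrunner knows that a game can be finished and wants to know how fast. We determine which finite-state game mechanics make this question hard. A stage is a network of one-way corridors with travel times, not necessarily planar. It contains copies of instantaneous mechanics, each starting in a state chosen by the designer.

We prove a dichotomy for every finite set of such mechanics. If none contains one of two explicit patterns, called a *lock* and a *trap*, then Dijkstra's algorithm finds an optimal run. Otherwise, the optimal time is NP-hard to approximate within a factor $N^{1/205}$ on stages of size $N$, even when a complete run is supplied. Polynomial factors are the limit of such a statement, since one hard mechanic admits an $N^2$-approximation.

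When every transition of a mechanic has a fixed positive duration, the same criterion separates constant-factor approximability from polynomial hardness. We also classify damage boosting in branching stages with a fixed number of hit points. With only two-way corridors and times written in binary, we obtain a P versus NP-hard dichotomy for all sets of tunnel gadgets and all sets that contain a one-way passage.

**Keywords and phrases** Video games, speedrunning, motion planning gadgets, dichotomy theorems, hardness of approximation

## 1 Introduction

Hardness proofs for video games tend to reuse a few ingredients, such as doors, buttons and collapsing floors [1]. This led Forišek [7] and Viglietta [15] to meta-theorems, which show that any game with certain mechanics is hard. The gadget framework of Demaine, Grosof, Lynch and Rudoy [3] aims further. It models a mechanic as a finite automaton that the player walks through, and asks exactly which automata make a game hard to finish. Demaine, Hendrickson and Lynch [4] answered this for gadgets that consist of disjoint tunnels and are either acyclic, or reversible and deterministic. Other victory conditions are studied in [2, 12].

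Lafond [11] argued that the relevant question for actual games is how *fast* they can be finished, and sought answers that depend only on the mechanics. He analyzed two of these, damage boosting and routing, and suggested stages with several paths as a direction for future work. Behind that study lies a general question: *which mechanics make speedrunning hard?*

In this paper, we answer it for all finite-state mechanics, with no assumption of tunnels, acyclicity, reversibility or determinism. Stages are arbitrary directed networks with travel times. As is usual for gadgets, a mechanic may start in any of its states. There turn out to be only two sources of hardness:

- A *lock* lets one visit open an exit for a later visit, although neither visit could have reached that exit alone.
- A *trap* forbids a sequence of visits that are individually possible and cannot be shortened.

If both are absent, one shortest path computation gives an optimal run. If either is present, it is NP-hard to come within a polynomial factor of the optimum. Thus, unless P = NP, no set of instantaneous mechanics has a constant or logarithmic approximation without having an exact algorithm. Easy mechanics also never become hard when combined.

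The classification for speedrunning differs from the one for finishing. Consider a gate that lets the player through once she has run a lap. With such gates, finishing is decidable in polynomial time, yet speedrunning is hard to approximate within a polynomial factor.

We then extend the classification to mechanics that take time, where the easy side has a constant-factor approximation, and to damage boosting with a fixed number of hit points. Finally, we remove the one-way corridors. The criterion still separates P from NP-hard for all tunnel gadgets, and whenever some mechanic has a one-way passage. An example shows that some such restriction is needed, unless P = NP.

Several of our ideas have predecessors. Locks and traps generalize the distant openings and forced distant closings of [4]. Our algorithm extends the shortcutting argument of that paper, and our reductions from 3-SAT use the familiar layout of [1, 4]. Treating consecutive transitions as one passage follows Hendrickson [9]. Szeider [14] proved a related dichotomy for simple paths with forbidden transitions.

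The main difficulty beyond tunnels is that the player can enter a mechanic for one purpose and leave by an exit intended for another. Apart from one pattern, nothing is known about the mechanic: a lock might work only once, or it might stay open forever. We give a single construction that tolerates all these behaviors and makes the player pay for every resource she uses.

Section 2 gives the model and states the dichotomy. Section 3 contains the algorithm, and Section 4 the hardness results. The extensions are in Section 5.

## 2 Models, mechanics, and problems

We first describe stages, and then the two patterns that determine their complexity.

### Mechanics and stages

A *mechanic* has a finite set of *ports*, a finite set of *states*, and a set of *transitions* $(q,a,b,q')$. Such a transition allows a player standing on port $a$ to move to port $b$, changing the state from $q$ to $q'$.

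Fix a finite set $\mathcal M$ of mechanics. A *stage* consists of:

- a directed graph, whose vertices are *rooms* and whose arcs are *corridors*, each with a nonnegative integer time;
- copies of mechanics from $\mathcal M$, each with an initial state, whose ports are pairwise distinct rooms;
- a start room $s$ and a goal room $t$, which are distinct and are not ports.

The *size* $N$ of a stage is its number of rooms and corridors. A *run* goes from $s$ to $t$ using corridors and transitions, and a transition affects only its own copy. The *time* of a run is the sum of the times of its corridors, counted with repetition. The problem SPEEDRUN($\mathcal M$) asks for the minimum time $\mathit{opt}$ of a run.

A *passage* from $a$ to $b$ is a sequence of zero or more transitions that leads from port $a$ to port $b$, each starting at the port and state where the previous one ended. We write $a\Rightarrow_q b$ if there is such a passage starting in state $q$, and we put
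$$\mathrm{In}_q(b)=\{a : a\Rightarrow_q b\}.$$
The relation $\Rightarrow_q$ is reflexive, but it need not be symmetric or transitive.

A sequence $(a_1,b_1),\dots,(a_k,b_k)$ is *playable* from $q$ if there are states $q=q_0,q_1,\dots,q_k$ such that, for each $i$, some passage from $a_i$ to $b_i$ takes $q_{i-1}$ to $q_i$. It is *direct* in $q$ if $a_i\Rightarrow_q b_i$ for all $i$, and $a_i\not\Rightarrow_q b_j$ for all $i<j$.

### Locks and traps

▶ **Definition 1.** A *lock* is a transition $(q,a,b,q')$ together with ports $p,c$ such that
$$p\Rightarrow_{q'}c,\qquad p\not\Rightarrow_q c,\qquad a\not\Rightarrow_q c .$$
A *trap* is a state $q$ together with a sequence that is direct in $q$ but not playable from $q$. A mechanic is *inert* if it has neither.

The ports $a_i$ of a direct sequence are pairwise distinct, so inertness can be decided by a finite search.

Crossovers, collapsing bridges and tunnels that reverse direction after each use are inert. A weapon that is collected in one place and opens a shortcut in another is a lock. A button that must be stepped on and shuts a distant door is a trap.

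A less obvious example is the *lap gate*. It has ports $a,b,c$, and is either closed or open. The player can always go from $a$ to $b$, which opens the gate permanently. When it is open, she can also go from $a$ to $c$. This is a lock with $p=a$.

▶ **Theorem 2.** *Let $\mathcal M$ be a finite set of mechanics.*

1. *If every mechanic in $\mathcal M$ is inert, then SPEEDRUN($\mathcal M$) can be solved with $\mathcal O(N\log N)$ arithmetic operations.*
2. *Otherwise, it is NP-hard to approximate $\mathit{opt}$ within a factor $N^{1/205}$. This holds even if all corridor times are at most $N$ and a run is given with the input.*

We have not tried to optimize the exponent.

## 3 Inert mechanics

A mechanic without locks can still create new connections. The next lemma limits what they can achieve.

▶ **Lemma 3.** *Let $c$ be a port of a mechanic that has no lock.*

1. *If $a\notin \mathrm{In}_q(c)$ and a passage from $a$ to $b$ takes $q$ to $q'$, then $\mathrm{In}_{q'}(c)\subseteq \mathrm{In}_q(c)\setminus\{b\}$.*
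2. *Suppose that at some moment a copy is in state $q$, and the player is not on a port of $\mathrm{In}_q(c)$ of that copy. If she later stands on its port $c$, then by that time she has arrived through a corridor at a port of $\mathrm{In}_q(c)$ on which she had not stood since the given moment.*

**Proof.** (1) The empty passage is immediate. For one transition, the inclusion in $\mathrm{In}_q(c)$ is the absence of a lock. Moreover $b\notin \mathrm{In}_{q'}(c)$, since otherwise $a\Rightarrow_q c$. Longer passages follow by induction.

(2) Call a port *live* if it belongs to $\mathrm{In}_r(c)$, where $r$ is the current state. The port $c$ is always live. Consider the first time that the player stands on a live port $u$. Every transition made in this copy since the given moment started on a port that was not live. By (1), the set of live ports has only shrunk, and none of these transitions ended on a live port. So she arrived at $u$ through a corridor. Also, $u$ has been live throughout, so it belongs to $\mathrm{In}_q(c)$ and she has not stood on it during this period. ◀

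▶ **Theorem 4.** *If all mechanics in $\mathcal M$ are inert, an optimal run can be found with $\mathcal O(N\log N)$ arithmetic operations, whenever a run exists.*

**Proof.** Form the *static graph* from the rooms and corridors as follows. For each copy, with initial state $q$, add an arc of time $0$ from $a$ to $b$ whenever $a\ne b$ and $a\Rightarrow_q b$. This graph has size $\mathcal O(N)$. Let $d(v)$ be the distance from $s$ to $v$ in it.

We claim that a player who is in room $v$ at time $\tau$ has $d(v)\le\tau$. Use induction on her moves. Corridors clearly preserve the claim. If a transition takes her to port $c$ of a copy with initial state $q$, then by Lemma 3(2) she previously stood on some $a\in \mathrm{In}_q(c)$. Hence $d(c)\le d(a)\le\tau$. It follows that $\mathit{opt}\ge d(t)$.

Now use Dijkstra's algorithm to find a shortest $s$–$t$ path, breaking ties by the number of arcs. Let $(a_1,b_1),\dots,(a_k,b_k)$ be, in order, the added arcs that it uses in one copy. If $a_i\Rightarrow_q b_j$ for some $i<j$, we could replace the subpath from $a_i$ to $b_j$ by one arc. This would reduce the number of arcs without increasing the time.

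The sequence is therefore direct, and it is playable because there is no trap. Playing the corresponding passages in every copy gives a run of time $d(t)$. ◀

## 4 Hard mechanics

A mechanic that is not inert either has a lock, or has a trap and no lock. We begin with the second case.

### Traps

Let $M$ have a trap and no lock. Choose a trap $q,(a_1,b_1),\dots,(a_k,b_k)$ with $k$ minimum over all states. Then $k\ge2$. The *tail* $(a_2,b_2),\dots,(a_k,b_k)$ is direct in $q$, so it is playable from $q$ by minimality.

▶ **Lemma 5.** *Suppose that a passage from $a_1$ to $b_1$ takes $q$ to $q'$. Then there is $j\in\{2,\dots,k\}$ such that, for every $l\ge j$, none of $b_1,a_1,\dots,a_j$ belongs to $\mathrm{In}_{q'}(b_l)$.*

**Proof.** For $l\ge2$ we have $a_1\notin \mathrm{In}_q(b_l)$. Lemma 3(1) gives $\mathrm{In}_{q'}(b_l)\subseteq \mathrm{In}_q(b_l)\setminus\{b_1\}$, which excludes $b_1$ and every $a_i$ with $i<l$.

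It remains to find $j\ge 2$ with $a_j\not\Rightarrow_{q'}b_j$. If there were none, the tail would be direct in $q'$, hence playable from $q'$ by minimality. The whole sequence would then be playable from $q$, a contradiction. ◀

For use in Section 5, we allow the player one more kind of move. In a *run with backtracking*, she may also cross a corridor backward, paying its time, provided that she has already stood at its origin. Her first arrival in any room is still by a transition or a forward corridor. Lemma 3 applies to these runs as well.

▶ **Theorem 6.** *Let $M$ have a trap and no lock. Given a 3-CNF formula, one can construct in polynomial time a stage over $\{M\}$ with the following properties. If the formula is satisfiable, there is a run that uses each corridor at most once. Otherwise, there is no run, even with backtracking.*

**Proof.** Let the formula have $n$ variables and $m$ clauses. Create rooms $s=x_0,x_1,\dots,x_n=y_0,y_1,\dots,y_m=t$, and a copy of $M$ in state $q$ for each occurrence of a literal. All times are $0$.

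From $x_{i-1}$ to $x_i$ there are two *branches*, one for each literal of the $i$-th variable. The branch of a literal goes through the copies of its occurrences in series, entering each at $a_1$ and leaving at $b_1$. For each occurrence in clause $h$, add the *clause corridors*
$$y_{h-1}\to a_2,\qquad b_i\to a_{i+1}\quad(2\le i<k),\qquad b_k\to y_h .$$

Given a satisfying assignment, the player takes the branches of the false literals. In each clause, she then plays the tail in the untouched copy of a true literal.

Conversely, consider a run with backtracking. We proceed in three steps.

*The clauses are reached in order.* Take a copy in clause $h$, and suppose that $b_l$ is the first of its ports $b_2,\dots,b_k$ on which the player stands. By Lemma 3(2), she has made a first arrival at a port of $\mathrm{In}_q(b_l)$ through a corridor, necessarily forward. This was not the corridor into $a_1$, since $a_1\notin\mathrm{In}_q(b_l)$. By the choice of $b_l$, it did not start at one of $b_2,\dots,b_{k-1}$. So it started at $y_{h-1}$.

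The first arrival at $y_h$ is from port $b_k$ of a copy in clause $h$. Hence all of $y_0,\dots,y_m$ are visited, and no clause corridor is used before $y_0$ is reached. No port $b_l$ with $l\ge2$ is reached before then either.

*The branches define an assignment.* Suppose that the player first stands on port $b_1$ of some copy before reaching $y_0$. Until then, the only usable corridor of this copy was the one into $a_1$. Her transitions in the copy therefore concatenate to a passage from $a_1$ to $b_1$. We say that the copy is *sprung* at this moment.

Tracing first arrivals backward from $x_n$ gives, for each variable, a branch whose copies are all sprung. Make the literal of that branch false.

*A sprung copy never lets her reach $b_k$.* Let $q'$ be its state when it is sprung, and take $j$ from Lemma 5. Suppose that she later stands on one of $b_j,\dots,b_k$, and let $b_l$ be the first. By Lemma 3(2), she arrives through a corridor at some $u\in\mathrm{In}_{q'}(b_l)$ on which she has not stood since the copy was sprung.

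A backward arrival would be at a port $b_i$ that she has visited before. This is impossible, because $b_1\notin\mathrm{In}_{q'}(b_l)$ and the other $b_i$ were unvisited when the copy was sprung. A forward arrival is at some $a_i$. Here $i\le j$, since for $i>j$ the corridor starts at $b_{i-1}$, which she has not yet reached. This contradicts Lemma 5.

Every clause thus contains a copy that is not sprung, and its literal is true. ◀

### Locks

Finishing can be easy in the presence of a lock, so this reduction must use time. We reduce from MIN LABEL PATH [8]. An instance is a digraph $G$ with a label on every arc, and two distinct vertices $\alpha,\omega$ such that $\omega$ is reachable from $\alpha$. The goal is to find the minimum number $\lambda(G)$ of distinct labels on an $\alpha$–$\omega$ path.

In the stage below, the player pays once per label to open locks, and is then forced to run many laps. Unintended shortcuts remain possible, but they are too expensive to use in every lap.

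▶ **Theorem 7.** *Let $M$ have a lock. Given an instance $G$ of MIN LABEL PATH with $m$ arcs, one can construct in polynomial time a stage over $\{M\}$ of size $\mathcal O(m^4)$, together with a run, such that*
$$m\lambda(G)\le \mathit{opt}\le 2m\lambda(G).$$

**Proof.** Let $(q,a,b,q'),p,c$ be the lock, and put $T=m^2$. Note that $c\notin\{a,b,p\}$.

A *bundle* from room $u$ to room $v$ consists of $T+1$ copies of $M$ in state $q$. Each copy has corridors $u\to p$ and $c\to v$. Port $b$ of each copy but the last has a corridor to port $a$ of the next. All these corridors take time $0$. The *front* of the bundle is port $a$ of its first copy, and its *back* is port $b$ of its last copy.

The player can *prime* a fresh bundle by going from its front to its back, making the transition $(q,a,b,q')$ in every copy. She can then cross from $u$ to $v$ up to $T+1$ times, using a different copy each time.

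The stage has a room for each vertex of $G$ and further rooms $y_1,\dots,y_T$. Put $s=\alpha$, $y_0=\omega$ and $t=y_T$, and add the following.

- For each arc $(u,v)$ of $G$, add a bundle from $u$ to $v$.
- For each label, arrange the bundles of its arcs in a *lane*. A corridor of time $1$ leads from $\alpha$ to the first front, and from each back to the next front. A corridor of time $m$ leads from the last back to $\alpha$.
- For each $j\in\{1,\dots,T\}$, add a *counter bundle* from $y_{j-1}$ to $y_j$. Corridors of time $0$ lead from $y_{j-1}$ to its front and from its back to $\alpha$.

There are $(m+T)(T+1)=\mathcal O(m^4)$ copies.

*Upper bound.* Let $P$ be a simple $\alpha$–$\omega$ path in $G$. The player first primes the lanes of the labels of $P$, at a cost of at most $2m$ each. Then, for $j=1,\dots,T$, she follows $P$, crosses counter bundles $1,\dots,j-1$, and primes counter bundle $j$, which returns her to $\alpha$. Finally, she follows $P$ and crosses all counter bundles.

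No bundle is crossed more than $T+1$ times, and only the lanes take time. Any $P$ gives a run, and an optimal $P$ gives time at most $2m\lambda(G)$.

*Lower bound.* Consider any run. Corridors enter a copy only at $a$ and $p$, and leave it only at $b$ and $c$. Since $a,p\notin\mathrm{In}_q(c)$, the first visit to a copy must end at $b$.

Consequently, when the player first enters any copy of a lane, she is forced through all the remaining copies of that lane and back to $\alpha$. She therefore pays $m$ for every lane that she touches. In the same way, her first entry into a counter bundle sends her to $\alpha$.

For $j\ge1$, room $y_j$ can only be entered from counter bundle $j$, which can only be entered from $y_{j-1}$. So the player enters all the counter bundles, with first entries in increasing order. Getting from $\alpha$ to any of them requires passing through $\omega$. The run thus contains $T$ disjoint segments from $\alpha$ to $\omega$, which we choose to have neither room in their interior.

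If all these segments take positive time, the run takes at least $T\ge m\lambda(G)$. Otherwise, one segment takes time $0$. It uses only corridors that belong to bundles of arcs of $G$, so it enters the bundle of an arc $(u,v)$ from $u$ and leaves it at $v$. It therefore traces an $\alpha$–$\omega$ walk in $G$ and touches at least $\lambda(G)$ lanes. Again the run takes at least $m\lambda(G)$. ◀

MIN LABEL PATH generalizes the problem of finding a minimum satisfying assignment of a monotone formula. The latter is NP-hard to approximate within $2^{\log^{1-\epsilon}m}$, where $m$ is the size of the formula [5]. We need a polynomial gap, so we include a direct proof. It is only a tool here, and we claim no priority for it. It uses fingerprints modulo primes [10] and a Johnson-type counting bound. Hashing was used to create gaps for monotone problems by Marx [13].

▶ **Lemma 8.** *Given an integer $n$ in unary and an instance $G$ with $\mathcal O(n^{51})$ arcs, it is NP-hard to distinguish $\lambda(G)\le n^{13}$ from $\lambda(G)>n^{14}$.*

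**Proof.** Take a SUBSET SUM instance with nonnegative integers $w_1,\dots,w_n$ and target $W$. By padding with zeros, assume that $n$ is large and that $W$ and $\sum_i w_i$ are less than $2^n$. Let $R$ be the set of the first $n^{12}$ primes. For large $n$, they are all at most $n^{13}$. Two distinct integers in $[0,2^n)$ are congruent modulo fewer than $n$ primes.

For each $(r,r')\in R^2$, build a *block* with vertices $(i,v,v')$, where $0\le i\le n$, $v\in\mathbb Z_r$ and $v'\in\mathbb Z_{r'}$. For $x\in\{0,1\}$, join $(i-1,v,v')$ to
$$(i,u,u')=(i,\ v+xw_i,\ v'+xw_i)$$
by a path of two arcs, labeled $(i,r,u)$ and $(i,r',u')$. The block starts at $(0,0,0)$ and ends at $(n,W\bmod r,W\bmod r')$. For $i=n$, keep only the paths into this last vertex.

Put all blocks in series from $\alpha$ to $\omega$. To ensure reachability, add a separate $\alpha$–$\omega$ path with $n^{14}+1$ new labels. There are $\mathcal O(n^{24}\cdot n\cdot n^{26})=\mathcal O(n^{51})$ arcs.

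If some subset sums to $W$, follow it in every block. This uses one label for each pair $(i,r)$, hence $n^{13}$ labels.

Now suppose that no subset sums to $W$, but that some path uses a set $L$ of at most $n^{14}$ labels. This path crosses all the blocks. For $1\le i\le n$ and an integer $\sigma\in[0,2^n)$, let
$$R_i(\sigma)=\{r\in R:(i,r,\sigma\bmod r)\in L\}.$$
Call $\sigma$ *$i$-heavy* if $|R_i(\sigma)|\ge n^8$, and declare $0$ to be the only $0$-heavy integer. Fewer than $3n^6$ integers are $i$-heavy, since that many would account for at least
$$3n^6\cdot n^8-\binom{3n^6}{2}n>n^{14}$$
labels.

In block $(r,r')$, the path selects a subset. Its integer partial sums $0=\sigma_0,\sigma_1,\dots,\sigma_n$ satisfy $r,r'\in R_i(\sigma_i)$ for all $i\ge1$. Every label with first coordinate $n$ carries a residue of $W$, and $\sigma_n\ne W$. Thus $|R_n(\sigma_n)|<n$, and $\sigma_n$ is not $n$-heavy.

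Charge the block to $(i,\sigma_i)$, where $i$ is the first index for which $\sigma_i$ is not $i$-heavy. Then $\sigma_{i-1}$ is $(i-1)$-heavy and $\sigma_i-\sigma_{i-1}\in\{0,w_i\}$. So at most $n\cdot 6n^6$ pairs are charged. Each is charged by at most $|R_i(\sigma_i)|^2<n^{16}$ blocks. As there are $n^{24}$ blocks, we get $n^{24}<6n^{23}$, which is false for large $n$. ◀

**Proof of Theorem 2.** Part (1) is Theorem 4. For part (2), take a mechanic that is not inert. If it has a lock, Theorem 7 and Lemma 8 give a gap of $n/2$ on stages of size $N=\mathcal O(n^{204})$.

Otherwise, take the stage of Theorem 6. Add a new start room, with a corridor of time $1$ to the old start and a corridor of time $N$ to the goal. The latter is the supplied run, and it is NP-hard to distinguish $\mathit{opt}=1$ from $\mathit{opt}=N$.

In both cases the gap is $\Omega(N^{1/204})$, which exceeds $N^{1/205}$ on large instances. ◀

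The slack in the exponent will let us absorb constant factors in Section 5. We next show that Theorem 2 cannot hold with a superpolynomial factor, unless P = NP.

▶ **Proposition 9.** *For the lap gate, one can decide in polynomial time whether a run exists and, if so, find one of time at most $N^2\cdot \mathit{opt}$.*

**Proof.** Fix $\theta\ge0$ and keep only the corridors of time at most $\theta$. For a set $U$ of gates, let $H(U)$ consist of these corridors, the arcs $a\to b$ of all gates, and the arcs $a\to c$ of the gates in $U$. Start with the initially open gates. Repeatedly add to $U$ any gate that has a path in $H(U)$ from its port $b$ to its port $a$.

By induction on its moves, a run uses $a\to c$ only at gates of the final set $U$. So if a run exists, $H(U)$ has an $s$–$t$ path.

Conversely, follow a simple $s$–$t$ path in $H(U)$. Whenever it needs the arc $a\to c$ of a closed gate, move to $b$, follow a simple path back to $a$ by the same procedure, and continue. Each detour begins by opening a new gate. The run therefore consists of at most $N$ simple paths and takes time at most $N^2\theta$.

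Try $\theta=0$ and every corridor time. The least value that succeeds is at most $\mathit{opt}$. ◀

## 5 Durations, damage boosting, and two-way corridors

We now vary the model in three separate ways.

### Mechanics that take time

Suppose that each transition of each mechanic has a fixed positive integer *duration*, which is added to the time of a run. Inertness is defined as before, ignoring durations.

▶ **Theorem 10.** *With positive durations, SPEEDRUN($\mathcal M$) has a constant-factor approximation if all mechanics in $\mathcal M$ are inert, where the constant depends on $\mathcal M$. Otherwise, it is NP-hard to approximate within $N^{1/205}$.*

**Proof.** In the inert case, give time $1$ to the added arcs of the static graph. Since each transition takes at least $1$, the induction in Theorem 4 still gives $d(t)\le \mathit{opt}$. A shortest path with fewest arcs still induces direct sequences. There are finitely many states and direct sequences, so each such sequence can be played with total duration at most some constant $K\ge1$. We obtain a run of time at most $K\cdot d(t)$.

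For hardness, take the stages of Theorem 2. On yes-instances, the transitions of the intended runs have total duration at most a polynomial $\Delta$. Multiply all corridor times by $\Delta$. The gap then shrinks by a factor of at most $2$. ◀

### Damage boosting

We use the health rules of [11], without loss of lives. Fix the maximum health $hp$, which is also the starting health. Each transition has a fixed integer *damage*, and the designer assigns an integer damage to each corridor. A move with damage $d$ changes the health from $h$ to $\min(hp,h-d)$, and is allowed only if the result is positive. Negative damage is a refill. Transitions are again instantaneous.

For a mechanic $M$, define an ordinary mechanic $M[hp]$ with the same states and with ports $(a,h)$ for $1\le h\le hp$. Each transition from $a$ to $b$ with damage $d$ gives transitions from $(a,h)$ to $(b,\min(hp,h-d))$, for all $h>d$, with the same change of state. In every state, we also add transitions from $(a,h)$ to $(a,h')$ for $h'<h$, which preserve the state.

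▶ **Theorem 11.** *Fix $\mathcal M$ and $hp$. Speedrunning with damage is solvable in polynomial time if $M[hp]$ is inert for every $M\in\mathcal M$. Otherwise, it is NP-hard to approximate within $N^{1/205}$.*

**Proof.** We give reductions in both directions between this problem and SPEEDRUN($\{M[hp]:M\in\mathcal M\}$). They preserve $\mathit{opt}$ and increase the size by at most a constant factor. Both use the fact that discarding health never enables a move.

Given a stage with damage, replace each room $v$ by rooms $(v,h)$, each copy of $M$ by $M[hp]$, and each corridor by its allowed moves. Start at $(s,hp)$, and join all rooms $(t,h)$ to a new goal by corridors of time $0$.

Conversely, replace each copy of $M[hp]$ by $M$, merging the ports $(a,h)$ into $a$. Replace each corridor by three corridors in series:

1. The first has damage $h-1$ if the old corridor started at a port $(a,h)$, and damage $0$ otherwise.
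2. The second has damage $-hp$ and carries all of the old time.
3. The third has damage $hp-h$ if the old corridor ended at a port $(a,h)$, and damage $0$ otherwise.

An old corridor into $(a,h)$ now delivers the player to $a$ with health exactly $h$. An old corridor out of $(b,h')$ is usable exactly when she has health at least $h'$. In a passage of $M[hp]$, all discarding of health can be postponed to the end. Hence visits to copies in the two stages correspond, with the same changes of state. ◀

As an application, let an *$r$-chicken* be a mechanic with one port that restores $r\ge1$ hit points, once. On a linear stage, damage boosting with chickens has an FPTAS [11]. In branching stages, the size of the refill decides the complexity.

▶ **Corollary 12.** *With fixed $hp$ and the $r$-chicken as the only mechanic, speedrunning is solvable in polynomial time if $r\ge hp-1$. If $r\le hp-2$, even deciding whether a run exists is NP-hard.*

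**Proof.** Identify the ports of $M[hp]$ with health values. Eating only shrinks the relation $\Rightarrow$, so there is no lock. The eaten state never changes, so it has no trap.

If $r\ge hp-1$, all ports are related in the uneaten state. Direct sequences then have length one, and there is no trap. If $r\le hp-2$, the sequence $(1,1+r),(1+r,2+r)$ is a trap. Apply Theorem 6 and the second reduction in the proof of Theorem 11. ◀

### Two-way corridors

A stage is *two-way* if each corridor has an opposite corridor with the same time. This is the model of [3, 4] with travel times added. A *tunnel gadget* is a mechanic whose ports are paired, with every transition staying within a pair. All its relations $\Rightarrow_q$ are transitive.

▶ **Theorem 13.** *Suppose that some relation $\Rightarrow_q$ of a mechanic in $\mathcal M$ is not symmetric, or that all these relations are transitive. On two-way stages with times written in binary, SPEEDRUN($\mathcal M$) is solvable in polynomial time if all mechanics in $\mathcal M$ are inert, and is NP-hard otherwise.*

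**Proof.** The inert case follows from Theorem 4, so let $M\in\mathcal M$ be a mechanic that is not inert.

A *valve* consists of a state $q$, a port $c$ and a set $X$ of ports of some mechanic in $\mathcal M$, with two properties:

- $c\not\Rightarrow_q x$ for all $x\in X$;
- some sequence playable from $q$ ends at $c$ and has all its other entries in $X$.

A pair with $a\Rightarrow_q c$ and $c\not\Rightarrow_q a$ gives a valve with $X=\{a\}$. If all the relations are equivalence relations, a lock gives a valve with $X=\{a,b,p\}$, as in [4, Lemma 4].

Given a valve, we can replace a corridor $u\to v$ of time $w$ by a two-way *link*. The link has a fresh copy of the valve's mechanic in state $q$, and a new room $r$. Join $u$ to $r$ with time $w$. Join $r$ to each port in $X$, and $c$ to $v$, with time $0$.

The link can be crossed forward at least once in time $w$, and every crossing takes at least $w$. Until the player has stood at $u$, her transitions in the link concatenate to a passage from $c$, so she cannot cross it backward. Therefore a run that uses each corridor at most once gives a run of the same time in the new stage. Conversely, a run in the new stage gives a run with backtracking of no greater time in the old one.

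*Case 1: there is a valve, and $M$ has no lock.* Apply this replacement to the stage of Theorem 6.

*Case 2: there is a valve, and $M$ has a lock $(q,a,b,q'),p,c$.* Take a 3-CNF formula with $n$ variables and $m$ clauses, and put $K=3m+2$. Create a copy of $M$ in state $q$ for each occurrence of a literal, and one more such copy $z$.

Build branches between rooms $s=x_0,\dots,x_n$ as in Theorem 6, now entering copies at $a$ and leaving at $b$. Give their corridors positive times so that each branch of variable $i$ takes $K2^{n-i}$. Add a corridor of time $1$ from $x_n$ to port $a$ of $z$.

The remaining corridors take time $0$ and use new rooms $y_0,\dots,y_m,t$. Each copy in clause $h$ has corridors $y_{h-1}\to p$ and $c\to y_h$. The copy $z$ has corridors $b\to y_0$, $y_m\to p$ and $c\to t$. Put $B=K(2^n-1)+1$.

Given a satisfying assignment, the player follows the branches of the true literals and passes through $z$. She then crosses each clause at a true literal, returns to $z$, and leaves for $t$. This takes time $B$ and repeats no corridor.

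Conversely, consider a run with backtracking of time at most $B$. Each copy is first entered at $a$ or $p$. Before standing on its port $c$, the player must *circle* the copy, that is, leave it and next return through a different corridor. Otherwise her transitions would concatenate to a passage from $a$ or $p$ to $c$.

Until she reaches $z$ or some port $c$, she is confined to the branches, which form a chain of cycles. Circling a copy of variable $i$ there requires traversing both branches of that variable, and one branch of each earlier variable. This takes at least
$$K2^{n-i}+\sum_{j\le i}K2^{n-j}=K2^n>B .$$
So she reaches $z$ first. This takes all of the time $B$, and she follows exactly one branch per variable. Make the literals of these branches true.

From then on she uses only corridors of time $0$. To circle $z$, she must pass through all of $y_0,\dots,y_m$. Her first arrival at $y_h$, for $h\ge1$, is from port $c$ of a copy in clause $h$. If that copy were not on a chosen branch, she could only have used its corridor from $y_{h-1}$ before reaching $c$, and could not have circled it. Thus every clause is satisfied. Replacing corridors by links completes this case.

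*Case 3: there is no valve.* Then all the relations are symmetric, so by hypothesis they are equivalence relations. It follows that $M$ has no lock, and so it has a trap.

Consider a transition of $M$ that starts at port $a$. By Lemma 3(1), a new class that meets an old class other than that of $a$ is contained in it. The remaining new classes lie within the old class of $a$. Hence classes can only split.

Take the stage of Theorem 6 and make all corridors two-way. A satisfying assignment still gives a run. Conversely, the pairs $(a_i,b_i)$ lie in distinct classes, so the player cannot move between different pairs inside a copy. She must therefore cross one complete branch per variable before reaching $y_0$, springing its copies, and then one complete path per clause. In a sprung copy, Lemma 5 puts $a_j$ and $b_j$ in different classes for some $j\ge2$, and they stay separated. The branches thus define a satisfying assignment as before. ◀

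The hypothesis of Theorem 13 cannot be dropped unless P = NP. A *switch* has ports $u,u',v$. It allows one move between $v$ and either $u$ or $u'$, in either direction, and then breaks. Its relations are symmetric, and $(u,v),(v,u')$ is a trap.

▶ **Proposition 14.** *Speedrunning with switches is solvable in polynomial time on two-way stages.*

**Proof.** Form a graph with vertices $\{s\}$ and $\{t\}$, and vertices $\{v\}$ and $\{u,u'\}$ for each unbroken switch. Join the two vertices of a switch by an edge of weight $0$. Join any other two vertices by an edge whose weight is the least distance between their rooms using corridors alone, if this is finite.

A run gives a perfect matching of no greater weight: take the stretches between its transitions, together with the zero edges of the unused switches. Conversely, given a perfect matching, start at $s$ and alternate between following a matching edge and crossing a switch. This reaches $t$ without reusing a switch. So $\mathit{opt}$ is the minimum weight of a perfect matching, which can be computed in polynomial time [6]. ◀

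## 6 Conclusion

When stages may contain one-way corridors and mechanics may start in any state, two local patterns decide whether speedrunning with instantaneous mechanics is a shortest path problem or is hard to approximate within a polynomial factor. To apply the hardness result to a game, it suffices to realize one mechanic that is not inert, together with crossings and one-way corridors of the required times.

Three cases remain open. The first is two-way stages in which all relations $\Rightarrow_q$ are symmetric and some are not transitive. Proposition 14 shows that matching gives further easy cases there. The second is planar stages without crossovers. The third is exact optimization for inert mechanics with durations, for which we have only given a constant-factor approximation.

## References

1. G. Aloupis, E. D. Demaine, A. Guo, and G. Viglietta. Classic Nintendo games are (computationally) hard. *Theoretical Computer Science*, 586:135–160, 2015.
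2. H. Ani, E. D. Demaine, J. Diomidova, D. Hendrickson, and J. Lynch. Traversability, reconfiguration, and reachability in the gadget framework. arXiv:2204.00600.
3. E. D. Demaine, I. Grosof, J. Lynch, and M. Rudoy. Computational complexity of motion planning of a robot through simple gadgets. In *FUN 2018*. arXiv:1806.03539.
4. E. D. Demaine, D. Hendrickson, and J. Lynch. Toward a general complexity theory of motion planning: Characterizing which gadgets make games hard. In *ITCS 2020*, pages 62:1–62:42.
5. I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.
6. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.
7. M. Forišek. Computational complexity of two-dimensional platform games. In *FUN 2010*, pages 214–227.
8. R. Hassin, J. Monnot, and D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization*, 14(4):437–453, 2007.
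9. D. Hendrickson. *Gadgets and Gizmos: A Formal Model of Simulation in the Gadget Framework for Motion Planning*. Master's thesis, MIT, 2021.
10. R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31(2):249–260, 1987.
11. M. Lafond. The complexity of speedrunning video games. In *FUN 2018*, pages 27:1–27:19.
12. J. Lynch. *A Framework for Proving the Computational Intractability of Motion Planning Problems*. PhD thesis, MIT, 2020.
13. D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1):144–151, 2013.
14. S. Szeider. Finding paths in graphs avoiding forbidden transitions. *Discrete Applied Mathematics*, 126(2–3):261–273, 2003.
15. G. Viglietta. Gaming is a hard job, but someone has to do it! *Theory of Computing Systems*, 54(4):595–621, 2014.
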